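\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cl}{cl}

\begin{document}
\title{A sharp computational threshold for sampling\\ portfolios of fixed volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The long-only portfolios of $n$ assets with a given variance form, up to an affine map, the intersection of a sphere with a simplex. This set can be non-convex and disconnected, and the random walks used to sample it in studies of the low-volatility anomaly come with no bound on their running time. We show that the complexity of sampling it, and of approximating its volume, has a sharp threshold when the condition number of the covariance matrix is $n^{1/3}$. For condition number $n^{1/3-\eta}$, both problems can be solved to inverse-polynomial accuracy in quasi-polynomial time, however many components and bottlenecks the set has. For condition number $n^{1/3+\eta}$, both are NP-hard, even when the set is connected. The algorithm tolerates a fixed number of large eigenvalues, and it runs in polynomial time for approximate factor models, a standard description of large stock markets.
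\end{abstract}

\section{Introduction}

We study a question of computational geometry that comes from empirical finance. Bachelard, Chalkis, Fisikopoulos and Tsigaridas~\cite{BCFT} proposed to examine the relation between risk and return by drawing portfolios at random from all those with a prescribed variance. Geometrically, one has to sample the part of a sphere that lies in a simplex, and to compare the volumes of its components. They gave two random walks and an annealing scheme for this purpose. They did not bound the time to convergence, and they identified bottlenecks inside the components as the main limitation of the method.

It was thus left open whether the bottlenecks obstruct only these walks, or every algorithm. We show that the answer depends on the spectrum of the covariance matrix, and we find the exponent at which it changes.

\subsection{Financial background}

The low-volatility anomaly is the observation that riskier portfolios have not earned the higher returns that equilibrium theory predicts. It is usually measured with one portfolio per risk level, obtained by sorting the stocks. The experiments of~\cite{BCFT} show that this portfolio can be very atypical of its level. Replacing it by random portfolios removes that bias only if the sampler is correct: a walk trapped behind a bottleneck also reports on an atypical part of the level.

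Covariance matrices of stock returns have structure. In the approximate factor model of Chamberlain and Rothschild~\cite{CR}, a fixed number $k$ of eigenvalues grow with the number of assets, and the others stay bounded. The residual returns may be correlated in any pattern compatible with this bound. We scale the matrix so that its eigenvalues are at least $1$, and describe a market by two numbers: at most $k$ eigenvalues exceed $\kappa$.

\subsection{Connection to geometry and earlier work}

Log-concave functions can be sampled and integrated in polynomial time~\cite{LV06}. Beyond convexity, there are guarantees for star-shaped bodies~\cite{CDV}, for certain smooth images of convex bodies~\cite{ABGM}, and for geodesically convex sets~\cite{GS}. Vempala and Wibisono~\cite{VW} treat any body with good isoperimetry and volume growth, given a warm start. These results do not cover sets with several components or narrow bottlenecks. For the part of a simplex between two ellipsoids, Cal\`es, Chalkis, Emiris and Fisikopoulos~\cite{CCEF} give a method that works experimentally in dimension below $35$.

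When the covariance matrix is the identity, Chatterjee~\cite{Cha} proved that at high levels a single coordinate carries the excess variance. The same measure occurs in the study of the discrete nonlinear Schr\"odinger equation. There, this condensation is known to set in at an entropy cost of order $n^{1/3}$~\cite{GILM}, and Brownian motion meets an entropic barrier~\cite{AS26}.

We borrow two ideas from the theory of spin systems. The first is to write a measure with a quadratic interaction as a log-concave mixture of product measures, as Bauerschmidt and Bodineau do~\cite{BB}. The second, used by Koehler, Lee and Risteski~\cite{KLR}, is to enumerate a grid in the few directions where log-concavity fails. Spectral thresholds for hardness are also known in that setting~\cite{GKK}. Our analysis observes a random portfolio through Gaussian noise, which is Eldan's stochastic localization~\cite{Eld} in the form of~\cite{EM}. The spin-system results concern bounded variables at a given temperature. Here no temperature is given, and one asset can hold $n$ times the average weight. Most of our work goes into these two difficulties. The hardness proof uses the Motzkin--Straus theorem~\cite{MS} to encode cliques in a cubic form, an idea of Nesterov~\cite{Nes}.

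\subsection{Contributions}

In this summary, the largest eigenvalue and the inverse accuracy are polynomial in $n$, and the variance level is at inverse-polynomial distance from its two extreme values. We prove the following for both sampling and volume approximation.
\begin{itemize}
\item If $k$ and $\kappa$ are bounded, there is a polynomial-time algorithm (Theorem~\ref{thm:alg}).
\item If $k$ is bounded and $\kappa$ is at most a small multiple of $n^{1/3}/\log^2n$, there is an algorithm with running time $\exp(O(\log^3n))$ (Theorem~\ref{thm:alg}).
\item For every $\eta>0$, the problems are NP-hard for $k=0$ and $\kappa=n^{1/3+\eta}$, even on connected sets (Theorem~\ref{thm:hard}).
\end{itemize}
So the exponent $1/3$ is exact, unless NP has randomized quasi-polynomial algorithms.

The following heuristic, which the proofs do not use, explains the exponent. Scale the weights to have average $1$, and ask how much log-volume it costs to raise the variance by $v$. Small changes to all weights cost about $v^2/n$. One large position costs about $\sqrt v$. A move along an eigenvector of eigenvalue $\kappa$ costs about $v/\kappa$. Only the last option can involve a difficult choice of direction, and it is the cheapest for some $v$ exactly when $\kappa>n^{1/3}$.

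\paragraph*{Structure of the paper}
Section~\ref{sec:alg} presents the model, the algorithm and its guarantee. Section~\ref{sec:hard} constructs the hard markets. Section~\ref{sec:disc} discusses what remains open. All proofs are in Appendix~\ref{app}.

\section{Geometric modeling and algorithms}\label{sec:alg}

\paragraph*{Notations}
We write $|\cdot|$ for the Euclidean norm, $\vol$ for Lebesgue measure on $\R^n$, and $u_+=\max(u,0)$. The letter $C$ denotes absolute constants that may change from line to line; numbered constants are fixed. As is customary for geometric sampling, running times count operations on real numbers.

\subsection{Geometric modeling}

Let $\Sigma$ be the covariance matrix and $c$ the variance level. Put
\[
\Delta=\Big\{x\in\R^n_+:\sum_ix_i=1\Big\},\qquad q(x)=x^T\Sigma x,\qquad \cK=\{x\in\Delta:q(x)=c\}.
\]
We measure the size of an instance by $n$ and by a number $M$ such that
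\begin{equation}\label{eq:M}
I\preceq\Sigma\preceq MI,\qquad \min_\Delta q+1/M\le c\le\max_\Delta q-1/M.
\end{equation}

Let $\PP$ be the uniform probability on $\Delta$, and let $V(u)=\PP(q\ge u)$. Let $\sigma$ be the coarea measure of $\PP$ on $\cK$. That is, $\sigma$ is surface measure divided by the volume of $\Delta$ and by the length of the gradient of $q$ within the hyperplane of $\Delta$. Put
\[
\rho=\sigma(\cK),\qquad \pi=\sigma/\rho.
\]
Thus $\pi$ is the law of a uniform portfolio conditioned to have variance $c$. An affine map that takes the ellipsoid $\{q=c\}$ of the hyperplane to the unit sphere takes $\sigma$ to an explicit constant multiple of spherical area. Hence sampling from $\pi$ and approximating $\rho$ are the sampling and volume problems for the spherical patches of~\cite{BCFT}.

We replace $\cK$ by a thin full-dimensional set. Let $x^0$ minimize $q$ on $\Delta$, and put $G(x)=\ip{\nabla q(x)}{x-x^0}$. For $0<\delta\le1/M$ define
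\begin{align*}
S&=\{x\in\Delta:c-\delta\le q(x)\le c\},\\
S_0&=\{x^0+\lambda(x-x^0):x\in\cK,\ 0<\lambda\le1,\ \lambda^{n-1}\ge1-\delta/G(x)\}.
\end{align*}

\begin{lem}\label{lem:basic}
Assume \eqref{eq:M}.
\begin{enumerate}
\item[(a)] We have $S_0\subseteq S$. Radial projection from $x^0$ onto $\cK$ maps $\PP|_{S_0}$ to $\frac{\delta}{n-1}\sigma$.
\item[(b)] For every log-concave probability density $P$ on $\Delta$ and all $u<u'$,
\[
P(u\le q\le u')\ge\frac{u'-u}{2M}\min\{P(q<u),P(q>u')\}.
\]
Moreover, $\rho\ge\min\{V(c),1-V(c)\}/(2M)$.
\item[(c)] For every $u\le c$, we have $V(u-(2nM)^{-2})\le4nV(u)$.
\end{enumerate}
\end{lem}

\subsection{Log-concave pieces}

Suppose that at most $k$ eigenvalues of $\Sigma$ exceed $\kappa\ge1$, and let $0<\eps\le1/2$ be the accuracy. Put
\[
N=\lceil nM/\eps\rceil,\qquad \ell=\ln N,\qquad \delta=N^{-6},\qquad Q=N^{k+\min\{\kappa,\ell\}^2}.
\]
We work with portfolios of total weight close to $n$. For $X\subseteq\Delta$ let
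\[
\widehat X=\{sx:x\in X,\ n\le s\le n+\delta\},
\]
so that $\vol\widehat X=\PP(X)\vol\widehat\Delta$. Put $E=\widehat S$ and $E_0=\widehat{S_0}$.

Let $A=\Sigma^{1/2}$, with columns $a_1,\dots,a_n$. For $J\subseteq[n]$, let $L_J$ consist of the vectors orthogonal to all $a_j$ with $j\in J$ and to all eigenvectors with eigenvalue above $\kappa$. Then
\begin{equation}\label{eq:bulk}
\sum_i\ip{a_i}{v}^2=v^T\Sigma v\le\kappa|v|^2\qquad(v\in L_J).
\end{equation}

A \emph{piece} $\alpha=(t,J,\psi,h,z)$ consists of the following data.
\begin{itemize}
\item A time $t\in\cT:=\{\delta,2\delta,\dots,N^2\}$.
\item A set $J$ of assets and a penalty $\psi$. If $\kappa>\ell$, then $J$ is any set of at most $C_1\ell^2$ assets and $\psi=0$. If $\kappa\le\ell$, then $J=\{j\}$ for some $j$, and $\psi$ is
\begin{equation}\label{eq:psi}
\psi_j(y)=r^{-2}\sum_{i\ne j}(y_i-r)_+^2,\qquad r=(20t\kappa)^{-1/2}.
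\end{equation}
\item A point $h$ of a fixed $\delta$-net, of size $N^{O(\dim L_J^\perp)}$, of the ball of radius $2N^3$ in $L_J^\perp$.
\item A number $z\in\delta\mathbb Z$ with $|z|\le N^4$.
\end{itemize}
There are $Q^{O(1)}$ pieces. Fix one, and write $L=L_J$. For $g\in h+L$, consider the product probability density
\[
F_g(y)=\frac1{Z(g)}\exp\Big(\ip g{Ay}-z\sum_iy_i-\psi(y)\Big),\qquad y\in\R^n_+ .
\]
Let $\Omega$ be the set of $g\in h+L$ such that
\begin{equation}\label{eq:Omega}
|g|\le3N^3,\qquad z-\ip{a_i}g\ge\frac1{2n}\ \text{ for all }i,\qquad \nabla_L^2\ln Z(g)\preceq\frac1{10t}I .
\end{equation}
Let $\nu$ be the probability density on $\Omega$ proportional to $e^{-|g|^2/2t}Z(g)$; it is a point mass if $L=\{0\}$. The piece generates portfolios with density
\[
P_\alpha(y)=\int_\Omega F_g(y)\,\nu(g)\,dg .
\]

\begin{lem}\label{lem:piece}
The set $\Omega$ is convex, and $-\nabla^2_L\ln\nu\succeq\frac9{10t}I$ on it. If $\kappa\le\ell$ and $\Omega\ne\emptyset$, then $Z$ is finite and the last inequality of \eqref{eq:Omega} holds on all of $h+L$.
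\end{lem}

\subsection{Sampling and volume approximation}

The algorithm uses the average of all pieces as a proposal for importance sampling. It never looks for the components of $\cK$, and it never has to cross a bottleneck.

\medskip
\noindent\textbf{Algorithm 1.} Input: $\Sigma,c,M,\kappa,\eps$.
\begin{enumerate}
\item Estimate $\PP(q\le c)$ within $1/8$ from uniform points of $\Delta$. If the estimate is at most $3/8$, sample $S_0$ and estimate $\PP(S_0)$ by rejection from the convex body $\Delta\cap\{q\le c\}$, and go to step 5.
\item For each piece, use the ellipsoid method to search for a ball of $h+L$ of radius $N^{-7}$ inside $\Omega$. Retain the piece if one is found. Let $P$ be the average of $P_\alpha$ over the retained pieces.
\item Draw $Q^{C_0}$ independent points from $P$. Give a point $y$ the weight $\mathbf 1_{E_0}(y)/P(y)$.
\item Estimate $\PP(S_0)$ by the average weight divided by $\vol\widehat\Delta$. Choose one point with probability proportional to its weight, and rescale it to a point of $S_0$.
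\item Return the radial projection of the point onto $\cK$. Return also $(n-1)/\delta$ times the estimate of $\PP(S_0)$.
\end{enumerate}

\begin{thm}\label{thm:alg}
There are absolute constants $\gamma,C_0,C_1>0$ with the following property. Suppose that \eqref{eq:M} holds, that at most $k$ eigenvalues of $\Sigma$ exceed $\kappa\ge1$, and that
\[
\kappa\le\gamma\,\frac{n^{1/3}}{\ln^2N},\qquad N=\lceil nM/\eps\rceil .
\]
Then Algorithm 1 returns a point whose law is within $\eps$ of $\pi$ in total variation, and a number that lies in $[(1-\eps)\rho,(1+\eps)\rho]$ with probability at least $1-\eps$. It takes
\[
N^{O(k+\min\{\kappa,\,\ln N\}^2)}
\]
operations. In particular, it takes $(nM/\eps)^{O(1)}$ operations when $k$ and $\kappa$ are bounded.
\end{thm}

The proof observes a uniform point $y\in E$ through the signal $g=tAy+\sqrt t\,\xi$, where $\xi$ is standard Gaussian. At some time $t$, the law of $y$ given $g$ is essentially a product of exponential laws, conditioned on an event of inverse-polynomial probability. We then use one principle: a rebalancing rule that greatly expands volume must lower the variance of almost every portfolio in $E$. One such rule shows, roughly, that $t=O(n^{-1/3})$, which controls the assets of ordinary weight. Another shows that heavily held assets have nearly equal vectors $a_i$, so that they contribute few directions of non-concavity.

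\begin{rem}
If $c$ is at most the median of $q$ under $\PP$, the rejection procedure of step 1 takes $N^{O(1)}$ operations for every $\Sigma$ satisfying \eqref{eq:M}. All the difficulty lies in the high-volatility levels.
\end{rem}

\section{Hard markets}\label{sec:hard}

\begin{thm}\label{thm:hard}
Fix $\theta\in(1/3,1]$, $0<\beta<\theta$ and $\eta>0$. Consider rational instances that satisfy \eqref{eq:M} with $M=n$, in which $\cK$ is connected, all eigenvalues of $\Sigma$ lie in $[1,n^\theta]$, and at most $n^\eta$ of them differ from $1$. On these instances:
\begin{enumerate}
\item[(a)] it is NP-hard to approximate $\rho$ within a factor $\exp(n^\beta)$;
\item[(b)] unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples from $\pi$ within total variation distance $1/2$, even if its output may then be moved by a distance $n^{-4}$.
\end{enumerate}
\end{thm}

In particular, unless $\mathrm{NP}=\mathrm{RP}$, no choice of parameters turns the walks of~\cite{BCFT} into polynomial-time samplers on every connected patch. The theorem also shows that the cost in Theorem~\ref{thm:alg} cannot be made polynomial in $k$, even for $\kappa=1$.

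We describe the instances here. The notation of this section and of Appendix~\ref{app:hard} is independent of that used for the algorithm. Take a graph $H$ with $d$ vertices, $k\ge1$ edges and clique number $\cl(H)$. Take a list of at most $(2d)^6$ vectors $\chi\in\{\pm1\}^d$ whose coordinates are $6$-wise independent uniform signs. One bit of the values of the polynomials of degree at most $5$, over a field with $2^{\lceil\log_2d\rceil}$ elements, gives such a list. To each $\chi$ attach the vector $(\chi_u\chi_v)_{uv}\in\{\pm1\}^k$, indexed by the edges. Repeat these vectors equally often to get $b_1,\dots,b_m$. Then $\sum_ib_i=0$ and $\sum_ib_ib_i^T=mI$. So the first two moments reveal nothing about cliques, but the third does.

\begin{lem}\label{lem:cubic}
The form $T(w)=\frac1m\sum_i\ip{b_i}w^3$ is $9$-Lipschitz on the unit sphere, and
\[
8\Big(1-\frac3{\cl(H)}\Big)\le\Big(\max_{|w|=1}T(w)\Big)^2\le8\Big(1-\frac1{\cl(H)}\Big).
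\]
\end{lem}

Fix rationals $\max\{\beta,1/3\}<\beta_1<\beta_2<\theta$, and a large integer $D$ for which $D\beta_1$ and $D\beta_2$ are integers. Put $n=d^D$, $\kappa=n^{\beta_2}$ and $\zeta=d^{-4}$. Let $m$ be the least multiple of the length of the list for which $p:=m\zeta^2\ge n^{\beta_1}$. Let $B$ be the $n\times k$ matrix whose rows are $b_1,\dots,b_m$, followed by zero rows. The market is
\begin{equation}\label{eq:market}
\Sigma=I+\frac\kappa mBB^T,\qquad c=\frac{2n+\kappa p}{n^2}.
\end{equation}
It has one factor for each edge. We prove that a random portfolio of variance $c$ has a factor exposure $B^Tx$ whose direction nearly maximizes $T$.

\section{Discussion}\label{sec:disc}

For markets with an approximate factor structure, the random portfolios required by the method of~\cite{BCFT} can be generated in polynomial time, with a proved bound on the error. For general markets they cannot, unless $\mathrm{NP}=\mathrm{RP}$. The hypothesis that separates the two cases can be read from the eigenvalues of the covariance matrix.

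Our results are asymptotic. The constants are far too large for Algorithm 1 to compete with random walks on a few hundred assets. For unbounded $\kappa$ below the threshold we obtain quasi-polynomial time only, and we do not know whether polynomial time is possible there. The complexity inside the window $\kappa=n^{1/3+o(1)}$ is not fully determined, and logarithmic dependence on $M$ and $1/\eps$ also remains open.

\appendix
\section{Proofs}\label{app}

\subsection{Lemma~\ref{lem:basic}}

\begin{proof}
(a) Let $x\in\cK$ and $x'=x^0+\lambda(x-x^0)$. Convexity gives $G(x)\ge c-q(x^0)\ge1/M$ and $c\ge q(x')\ge c-(1-\lambda)G(x)$. On $S_0$ we have $1-\lambda\le1-\lambda^{n-1}\le\delta/G(x)$, so $S_0\subseteq S$. Each ray from $x^0$ meets the ellipsoid once, and in the coordinates $(x,\lambda)$ we have $d\PP=\lambda^{n-2}G(x)\,d\sigma(x)\,d\lambda$. Integrating over $\lambda$ proves the claim.

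(b) Consider a log-concave probability on a convex set of diameter $D$, and two subsets at distance $d$. The complement of their union has measure at least $2d/D$ times the smaller of their measures~\cite{LS}. Here $D=\sqrt2$ and $q$ is $2M$-Lipschitz, which gives the first inequality. Now take $P=\PP$, $u=c$ and $u'\downarrow c$. The coarea mass of $\Delta\cap\{q=u\}$ is upper semicontinuous at $u=c$ because $\Delta$ is closed. This gives the second inequality.

(c) Put $\eta=1/(4M^2)$. The $n$ corners $\{x\in\Delta:x_i\ge1-\eta\}$ have equal measure, and $|q-q(e_i)|\le4M\eta=1/M$ on the $i$-th. The maximum of $q$ is attained at a vertex, so one corner lies in $\{q\ge c\}$. Hence the corners have total measure at most $nV(c)\le nV(u)$. Outside them, $|x|^2\le1-\eta$, and therefore
\[
\sum_jx_j\,q\Big(x+\frac{e_j-x}n\Big)=q(x)+\frac1{n^2}\sum_jx_j\,q(e_j-x)\ge q(x)+\frac{1-|x|^2}{n^2}\ge q(x)+\frac1{(2nM)^2}.
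\]
So one of the $n$ maps $x\mapsto x+(e_j-x)/n$ raises $q(x)$ by at least $(2nM)^{-2}$. Each map has Jacobian $(1-1/n)^{n-1}\ge1/e$. Thus $V(u-(2nM)^{-2})\le(1+e)nV(u)$.
\end{proof}

\subsection{Lemma~\ref{lem:piece}}

\begin{proof}
The second derivative of $\ln Z$ in a direction $v\in L$ is $\sum_i\ip{a_i}v^2\operatorname{Var}_{F_g}(y_i)$. If $\psi=0$, the variances are $(z-\ip{a_i}g)^{-2}$. They are convex functions of $g$, so $\Omega$ is convex.

Let $\psi=\psi_j$ and $\Omega\neq\emptyset$. Since $a_j\perp L$, the rate $z-\ip{a_j}g$ is a positive constant on $h+L$, so $Z$ is finite there. For $i\ne j$, the density of $y_i$ is proportional to a Gaussian density of variance $r^2/2$, restricted to $\R_+$, times $\exp((r-y_i)_+^2/r^2)\in[1,e]$. Restriction to a half-line does not increase the variance of a Gaussian, so $\operatorname{Var}(y_i)\le er^2/2\le2r^2$. By \eqref{eq:bulk}, the Hessian is at most $2r^2\kappa I=I/(10t)$ on all of $h+L$. The other constraints in \eqref{eq:Omega} are convex.

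In both cases, the bound for $\nu$ follows from \eqref{eq:Omega}.
\end{proof}

\subsection{Theorem~\ref{thm:alg}}

We use the following consequence of~\cite{LV06}. Suppose that a convex body of dimension at most $n$ has diameter $N^{O(1)}$, a membership test, and a known inscribed ball of radius $N^{-O(1)}$. Let $f$ be a computable log-concave function on it with $|\ln f|\le N^{O(1)}$. Then one can sample from $f$ within total variation distance $\eps'$, and integrate $f$ within relative error $\eps'$ with probability $1-\eps'$, in $(N/\eps')^{O(1)}$ operations.

Suppose first that $\PP(q\le c)\le1/2$. The body $\Delta\cap\{q\le c\}$ contains $x^0+(\Delta-x^0)/(4M^2)$, so it can be sampled and measured. By Lemma~\ref{lem:basic}(a,b), $S_0$ occupies at least a fraction $\delta/(2nM)$ of it. So the rejection procedure of step 1 takes $N^{O(1)}$ operations.

It remains to analyze steps 2--4 when $\PP(q\ge c)\le3/4$, which we now assume. Lemma~\ref{lem:basic} and $N\ge2nM$ give
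\begin{equation}\label{eq:tail}
V(c-\delta)\le4nV(c)\le24nM\rho\le N^9\,\PP(S_0).
\end{equation}
For small $\gamma$, the hypothesis of the theorem forces $n$ to be large and $\ell\le n^{1/6}$. No other constant below depends on $\gamma$.

\subsubsection*{Step 1: a noisy observation}

Let $y$ be uniform in $E$, let $\xi$ be an independent standard Gaussian vector in $\R^n$, and put
\[
g_t=tAy+\sqrt t\,\xi .
\]
We have $|Ay|\le N$. So if $|\xi|\le N$, then $|g_t|\le2N^3$ for all $t\le N^2$.

For $g\in\R^n$, let $z(g)$ be the unique number for which
\[
\omega_i=z(g)-\ip{a_i}g>0,\qquad \mu_i=1/\omega_i,\qquad \sum_i\mu_i=n.
\]
Let $P_g$ be the law of independent exponential variables with rates $\omega_i$. We have $1/n\le\min_i\omega_i\le1$. Hence, if $|g|\le2N^3$, then $|z(g)|\le N^4$ and $\omega_i\le2N^4$.

For $y\in E$, $t\le N^2$ and $|z|\le N^4$, the choice of $\delta$ gives
\begin{equation}\label{eq:const}
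t\,\big||Ay|^2-n^2c\big|\le N^{-2},\qquad |z|\,\Big|\sum_iy_i-n\Big|\le N^{-2}.
\end{equation}
Given $g_t=g$, the density of $y$ is proportional to $\mathbf 1_E(y)\exp(\ip g{Ay}-t|Ay|^2/2)$. So, for $|g|\le2N^3$,
\begin{equation}\label{eq:post}
\text{the law of $y$ given $g_t=g$ is at most }2P_g(\,\cdot\mid E).
\end{equation}
Call $g$ \emph{balanced} if $|g|\le2N^3$ and $P_g(E)\ge N^{-40}$.

\begin{lem}\label{lem:bal}
With probability at least $1-N^{-20}$, the vector $g_t$ is balanced for some $t\in\cT$.
\end{lem}

\begin{proof}
Let $|g|\le 2N^3$, and let $\bar P_g$ be the law on $\Delta$ with density proportional to $e^{n\ip g{Ax}}$. In the coordinates $y=sx$, the density of $P_g$ is proportional to $s^{n-1}e^{-s\ip\omega x}$. It changes by a factor less than $2$ as $s$ runs over $[n,n+\delta]$. Under $P_g$, the sum $s$ is log-concave, with mean $n$ and standard deviation at most $n$. A log-concave density of variance $1$ is at least $1/8$ at its mean~\cite[Lemma 5.5]{LV07}. Therefore $P_g(E)\ge\delta\bar P_g(S)/(16n)$. It suffices to find $t\in\cT$ with $\bar P_{g_t}(S)\ge N^{-32}/8$.

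Assume $|\xi|\le N$, and put $p_t=\bar P_{g_t}(q\le c)$, so that $p_0\ge1/4$. Since $|g_{t+\delta}-g_t|\le2N^{-2}$ and $n|Ax|\le N$, we have $p_{t+\delta}\ge p_t/2$. Suppose that $p_t\le1/8$ for some $t\in\cT$. At the first such time, $p_t\ge1/16$. Then either $S$ or $\{q<c-\delta\}$ has $\bar P_{g_t}$-measure at least $1/32$. In both cases $\bar P_{g_t}(S)\ge\delta/(64M)$, by Lemma~\ref{lem:basic}(b).

Otherwise $p_t>1/8$ at $t=N^2$. Let $\phi_t$ be the density of $\sqrt t\,\xi$. On $\{|g|\le2N^3\}$, the density of $g_t$ is at most
\[
\frac{2\phi_t(g)e^{-tn^2c/2}}{\PP(S)}\int_Se^{n\ip g{Ax}}\,d\PP(x).
\]
Integrating over $g$, and using Lemma~\ref{lem:basic}(c) and \eqref{eq:tail}, we get
\[
\EE\Big[\frac{p_t}{\bar P_{g_t}(S)};\,|\xi|\le N\Big]\le\frac2{\PP(S)}\int_{q\le c}e^{tn^2(q-c)/2}\,d\PP\le\frac{2V(c)}{\PP(S)}\sum_{i\ge0}e^{-in^2/2}(4n)^{i+1}\le N^{11}.
\]
By Markov's inequality, the ratio exceeds $N^{32}$ with probability at most $N^{-21}$ on $\{|\xi|\le N\}$. The event $|\xi|>N$ has exponentially small probability.
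\end{proof}

In Steps 2 and 3 we fix $t\in\cT$ and write $g=g_t$. A statement holds \emph{typically} if the probability that $g$ is balanced and the statement fails is $O(N^{-30})$. By \eqref{eq:post}, it is enough that, for every balanced $g$, the statement fails on a set of $P_g$-measure $O(N^{-70})$.

Put $\varphi(u)=1-e^{-u}$ and $\Phi=\sum_i\varphi(y_i)$. Under $P_g$, the variables $\omega_iy_i$ are independent standard exponentials, and $0\le\varphi(y_i)\le\min\{1,y_i\}$. By Bernstein's inequality, typically
\begin{equation}\label{eq:conc}
\begin{gathered}
\max_i\omega_iy_i\le C\ell,\qquad \ip\omega y=n+O(\sqrt{n\ell}),\\
\Phi=\sum_i\frac{\mu_i}{1+\mu_i}+O(\sqrt{n\ell}),\qquad
\sum_i\omega_i\varphi(y_i)=\sum_i\frac1{1+\mu_i}+O(\sqrt{n\ell}).
\end{gathered}
\end{equation}

\subsubsection*{Step 2: rebalancing}

Let $f$ be one of the functions
\[
f(u)=u+\eta\varphi(u)\quad(1/\eta\in[n]),\qquad f(u)=u-\tfrac12(u-r)_+\quad(r\in[n]).
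\]
Each is an increasing bijection of $\R_+$ with $1/2\le f'\le2$. We apply $f$ to vectors coordinatewise. For an integer $0\le b<n$, put
\[
s=\sum_iy_i,\qquad \lambda=\frac{s-b}{\sum_if(y_i)},\qquad \cJ=(n-1)\ln\lambda+\sum_i\ln f'(y_i).
\]

\begin{lem}\label{lem:reb}
Typically, for all $f$ and $b$ with $\cJ\ge50\ell$ and all $i,j\in[n]$,
\[
tb^2|a_i-a_j|^2\le16\ip\omega{\lambda f(y)-y}+8b(\omega_i+\omega_j)+1600\ell .
\]
\end{lem}

\begin{proof}
Consider the map $R_j(y)=\lambda f(y)+be_j$. It takes values in $\R^n_+$ and preserves $s$. Write $f(y)=\varsigma x$ with $x\in\Delta$. Then $R_j(y)=(s-b)x+be_j$, and $s=\sum_if^{-1}(\varsigma x_i)$ is strictly increasing in $\varsigma$. So $R_j$ is injective. Since the volume element in the coordinates $(\varsigma,x)$ is proportional to $\varsigma^{n-1}d\varsigma\,dx$, the Jacobian of $R_j$ is
\[
\lambda^{n-1}\,\frac{\partial s}{\partial\varsigma}\prod_if'(y_i)=e^{\cJ}\sum_i\frac{x_i}{f'(y_i)}\ge\frac12e^{\cJ}.
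\]
The set of $y\in E$ with $\cJ\ge50\ell$ and $|AR_j(y)|\ge|Ay|$ is mapped into $\widehat X$, where $X=\{q\ge c-\delta\}$. By \eqref{eq:tail}, this set has volume at most $2N^{-41}\vol E$.

The vector $d_j=R_j(y)-y$ does not depend on $\xi$. So $\ip\xi{Ad_j}\le10\sqrt\ell\,|Ad_j|$, except with probability $N^{-50}$. There are at most $2n^3\le N^3$ triples $(f,b,j)$, and we exclude both exceptional events for all of them.

The coordinates of $d_j$ sum to zero, so $\ip g{Ad_j}=-\ip\omega{d_j}$. Hence $\cJ\ge50\ell$ implies
\[
0>\frac t2\big(|Ay+Ad_j|^2-|Ay|^2\big)=\ip{g-\sqrt t\,\xi}{Ad_j}+\frac t2|Ad_j|^2\ge-\ip\omega{d_j}+\frac t4|Ad_j|^2-100\ell .
\]
Finally, $d_i-d_j=b(e_i-e_j)$, so $b^2|a_i-a_j|^2\le2|Ad_i|^2+2|Ad_j|^2$.
\end{proof}

Note that $|a_i-a_j|^2\ge2$ for $i\ne j$, because $\Sigma\succeq I$. Let $\mu_{(2)}$ be the second largest of the $\mu_i$. The next lemma is where the exponent $1/3$ appears.

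\begin{lem}\label{lem:time}
Typically, $t\min\{1,\mu_{(2)}\}\le Cn^{-1/3}$.
\end{lem}

\begin{proof}
Since $\sum_i(1-\mu_i)=0$,
\[
\Xi:=\sum_i\frac{1-\mu_i}{1+\mu_i}=\sum_i\frac{(1-\mu_i)^2}{2(1+\mu_i)}\in[0,n].
\]

Suppose that $\Xi<n^{2/3}$. An index with $|\mu_i-1|>4n^{-1/6}$ contributes more than $2n^{-1/3}$ to the second sum. So at least $n/2$ indices satisfy $|\omega_i-1|\le8n^{-1/6}$, and their values $\ip{a_i}g$ are within $16n^{-1/6}$ of one another. Given $y$, the vector $Ag$ of these values is Gaussian with covariance $t\Sigma\succeq tI$. It is thus the sum of a vector with law $\mathcal N(0,tI)$ and an independent vector. If $t\ge Cn^{-1/3}$, a union bound over the set of indices shows that the event has probability at most $2^n(32n^{-1/6}t^{-1/2})^{n/2-1}\le2^{-n}$. If $t<Cn^{-1/3}$, there is nothing to prove.

Suppose that $\Xi\ge n^{2/3}$. Take $f(u)=u+\eta\varphi(u)$ with $1/\eta=\lceil2\Xi n^{-1/3}\rceil$, and $b=\lfloor n^{1/3}/64\rfloor$. Then $n^{1/3}/4\le\eta\Xi\le n^{1/3}/2$ and $\eta n\le\Xi/2$. Here $\lambda=(s-b)/(s+\eta\Phi)$, so
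\[
(n-1)\ln\lambda\ge-2b-\eta\Phi,\qquad \sum_i\ln f'(y_i)\ge\eta(n-\Phi)-\eta^2n/2 .
\]
By \eqref{eq:conc}, $n-2\Phi=\Xi+O(\sqrt{n\ell})\ge\Xi/2$. Hence $\cJ\ge\eta\Xi/4-2b\ge n^{1/3}/32\ge50\ell$. Also $(1-\lambda)s=b+\lambda\eta\Phi$, so \eqref{eq:conc} gives
\[
\ip\omega{\lambda f(y)-y}\le\lambda\eta\Big(\sum_i\omega_i\varphi(y_i)-\frac\Phi s\ip\omega y\Big)=\lambda\eta\big(\Xi+O(\sqrt{n\ell})\big)\le n^{1/3}.
\]
Apply Lemma~\ref{lem:reb} to the two indices with the largest means. It gives $2tb^2\le Cn^{1/3}+16b/\mu_{(2)}$, which proves the claim.
\end{proof}

For $u\ge0$, let $m_u$ be the number of indices with $y_i>u$, and let $s_u=\sum_i(y_i-u)_+$. Put $C_2=22000$.

\begin{lem}\label{lem:large}
Typically, the following hold for all $i,j\in[n]$.
\begin{enumerate}
\item[(a)] If $r\ge1$ is an integer and $s_r\ge1000(m_r+\ell)$, then
\[
ts_r|a_i-a_j|^2\le C\big((m_r+\ell)/s_r+\omega_i+\omega_j\big).
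\]
\item[(b)] If $u\ge C_2\ell$, then $tum_u|a_i-a_j|^2\le C(\ell/u+\omega_i+\omega_j)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Take $f(u)=u-\frac12(u-r)_+$. Put $D=200(m_r+\ell)\le s_r/5$ and $b=\lfloor s_r/2-D\rfloor\ge s_r/4$. Then
\[
\lambda-1=\frac{s_r/2-b}{s-s_r/2}\in\Big[\frac Ds,\frac{3D}s\Big].
\]
So $\cJ\ge D/2-m_r\ge50\ell$, and $\ip\omega{\lambda f(y)-y}\le(\lambda-1)\ip\omega y\le6D$. Now apply Lemma~\ref{lem:reb}.

(b) We may assume that $m_u\ge1$. For $r\le u/2$ we have $s_r\ge um_u/2\ge1$. Some integer $r\in[1,u/2]$ satisfies $m_r\le20\ell s_r/u$. Otherwise the inequalities $s_{r-1}\ge s_r+m_r$ would give $s_0\ge(1+20\ell/u)^{\lfloor u/2\rfloor}\ge N^3$, whereas $s_0\le n+1$. For this $r$ we have $(m_r+\ell)/s_r\le22\ell/u\le1/1000$, and (a) applies.
\end{proof}

\subsubsection*{Step 3: choosing a piece}

The next two lemmas serve the cases $\kappa>\ell$ and $\kappa\le\ell$, respectively. For the first we use a theorem of Cohen, Nelson and Woodruff~\cite[Section 4]{CNW}. It says that if $\sum_iu_iu_i^T\preceq I$ and $\sum_i|u_i|^2\le\tau$, with $\tau\ge1$, then there are weights $d_i\ge0$, only $O(\tau)$ of them nonzero, such that $\|\sum_i(d_i-1)u_iu_i^T\|\le1/2$.

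\begin{lem}\label{lem:pin}
Typically, there is a set $J$ of at most $C_1\ell^2$ assets such that
\[
t\sum_i\mu_i^2\ip{a_i}v^2\le|v|^2/20\qquad\text{for all }v\in L_J .
\]
\end{lem}

\begin{proof}
Put an index with the largest mean into $J$. For every other index with $\mu_i<C_2\ell$, Lemma~\ref{lem:time} gives
\[
t\mu_i^2\le(C_2\ell)^2\,t\min\{1,\mu_{(2)}\}\le C\ell^2n^{-1/3}.
\]
By \eqref{eq:bulk}, these indices contribute at most $C\gamma|v|^2\le|v|^2/40$.

Split the indices with $\mu_i\ge C_2\ell$ into $O(\ell)$ classes $I_u=\{i:u\le\mu_i<2u\}$, with $u\ge C_2\ell$. Put all classes of size at most $C\ell$ into $J$. Under $P_g$, each $i\in I_u$ has $y_i>u$ with probability at least $1/e$. So, by Chernoff's bound, typically $m_u\ge\#I_u/10$ for each remaining class. From each of these classes put one index $j$ into $J$, and define $v_i=\sqrt t\,\mu_i(a_i-a_j)$ for the indices $i$ of the class. Lemma~\ref{lem:large}(b) gives $|v_i|^2\le C\ell/\#I_u$. Thus $H=\sum_iv_iv_i^T$ has trace $O(\ell^2)$.

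Apply the quoted theorem to $u_i=(H+I/40)^{-1/2}v_i$, and put the $O(\ell^2)$ indices with $d_i\ne0$ into $J$. A vector $v\in L_J$ is orthogonal to the corresponding $v_i$. So $v^THv\le\frac12v^T(H+I/40)v$, that is, $v^THv\le|v|^2/40$. Since $\ip{v_i}v=\sqrt t\,\mu_i\ip{a_i}v$, this bounds the contribution of the remaining classes.
\end{proof}

\begin{lem}\label{lem:pen}
Let $j$ be the index of the largest coordinate of $y$. Typically, $\psi_j(y)\le C_3\kappa^2\ell$.
\end{lem}

\begin{proof}
Let $r$ be as in \eqref{eq:psi}, and let $y_i$ be the second largest coordinate. We may assume that $y_i>r$. By \eqref{eq:conc}, we have $\omega_i,\omega_j\le C\ell/y_i\le C\ell/r$. Lemma~\ref{lem:time} then gives
\[
r^{-2}\min\{1,r/(C\ell)\}\le C\kappa n^{-1/3}\le C\gamma/\ell^2 .
\]
For small $\gamma$ this implies $r':=\lfloor r\rfloor\ge C_2\ell$. By Lemma~\ref{lem:large}(b), $m_{r'}\le C\ell/(tr^2)\le C\kappa\ell$.

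Put $u=y_i-r'\le\min\{s_{r'},y_i\}$. Then $\psi_j(y)\le r^{-2}s_{r'}u$. If $s_{r'}<1000(m_{r'}+\ell)$, this is at most $C\kappa^2\ell^2/r^2\le C\kappa^2$. Otherwise Lemma~\ref{lem:large}(a) gives
\[
ts_{r'}u\le C\big(m_{r'}+\ell+y_i(\omega_i+\omega_j)\big)\le C\kappa\ell,
\]
and the claim follows from $r^{-2}=20t\kappa$.
\end{proof}

For a piece $\alpha=(t,J,\psi,h,z)$, let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $L_J$ and $L_J^\perp$. Define
\begin{gather*}
\hat g=h+\Pi g_t,\qquad w(y)=\exp\Big(-\frac{|h-t\Pi^\perp Ay|^2}{2t}-\psi(y)\Big)\le1,\\
\cG=\Big\{g''\in\Omega:\ F_{g'}(E)\ge Q^{-C_4}e^{-|g'-g''|^2/(10t)}\ \text{ for all }g'\in\Omega\Big\}.
\end{gather*}
We say that $\alpha$ \emph{captures} $(y,\xi)$ if $\hat g\in\cG$ and $w(y)\ge Q^{-C_4}$.

\begin{lem}\label{lem:cap}
If $C_4$ is large enough, then typically some retained piece captures $(y,\xi)$.
\end{lem}

\begin{proof}
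Choose $J$ and $\psi$ by Lemma~\ref{lem:pin} if $\kappa>\ell$, and by Lemma~\ref{lem:pen} otherwise. Choose $h$ within $\delta$ of $\Pi^\perp g$, and $z$ within $\delta$ of $z(g)$. Then $|\hat g-g|\le\delta$.

\emph{The piece is retained.} If $g'\in h+L$ and $|g'-\hat g|\le\delta$, then the rates $z-\ip{a_i}{g'}$ differ from $\omega_i\ge1/n$ by at most $3\delta\sqrt M$. By Lemma~\ref{lem:pin} or Lemma~\ref{lem:piece}, it follows that $g'\in\Omega$. So the centers of the cross-polytopes of radius $\delta/2$ contained in $\Omega$, with fixed orthonormal axes in $L$, form a convex set that contains a ball of radius $\delta/2$. The ellipsoid method finds such a center in $N^{O(1)}$ operations, and hence finds a ball of radius $N^{-7}$ in $\Omega$.

\emph{The weight is large.} Since $h-t\Pi^\perp Ay=h-\Pi^\perp g+\sqrt t\,\Pi^\perp\xi$ and $t\ge\delta$, we have
\[
-\ln w(y)\le1+|\Pi^\perp\xi|^2+\psi(y).
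\]
There are $Q^{O(1)}$ possible spaces $L_J^\perp$, each of dimension $O(\ln Q)$. So typically $|\Pi^\perp\xi|^2\le C\ln Q$ for all of them. Also $\psi(y)\le C\ln Q$.

\emph{The point $\hat g$ lies in $\cG$.} The comparison of rates above shows that, on $E$, the density $F_{\hat g}$ is at least $\frac12e^{-\psi}$ times that of $P_g$. Fix $g'\in\Omega$, and put $D=|g'-\hat g|^2/(10t)$.

Let $\kappa>\ell$. Then $F_{\hat g}(E)\ge N^{-40}/2$. Under $F_{\hat g}$, the variable $\ln(F_{\hat g}/F_{g'})$ is an affine function of independent exponentials. Its mean is
\[
\ln Z(g')-\ln Z(\hat g)-\ip{\nabla_L\ln Z(\hat g)}{g'-\hat g}\le D/2,
\]
and its variance is at most $D$, by \eqref{eq:Omega} and the convexity of $\Omega$. By Bernstein's inequality, it exceeds $D/2+C\ell\sqrt D$ with probability at most $N^{-41}$. This threshold is at most $D+C\ell^2$. So $F_{g'}(E)\ge\frac14N^{-40}e^{-D-C\ell^2}\ge Q^{-C}e^{-D}$.

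Let $\kappa\le\ell$. Among the $n$ sets $E\cap\{\psi_i\le C_3\kappa^2\ell\}$, those of $P_g$-measure below $N^{-71}$ have total measure at most $N^{-70}$. Typically $y$ lies in none of those, and by Lemma~\ref{lem:pen} it lies in the $j$-th set. Hence $F_{\hat g}(E)\ge\frac12N^{-71}e^{-C_3\kappa^2\ell}\ge Q^{-C}$. The Cauchy--Schwarz inequality and the last assertion of Lemma~\ref{lem:piece} give
\[
F_{\hat g}(E)^2\le F_{g'}(E)\,\frac{Z(2\hat g-g')\,Z(g')}{Z(\hat g)^2}\le e^DF_{g'}(E).\qedhere
\]
\end{proof}

\subsubsection*{Step 4: the proposal covers the target}

A piece could capture many portfolios and still put almost all of its mass far from $E$. Strong log-concavity rules this out.

\begin{lem}\label{lem:dom}
We have $P(y)\ge Q^{-C}/\vol E$ on all but a fraction $6N^{-20}$ of $E$.
\end{lem}

\begin{proof}
Fix a retained piece $\alpha$. Let $\chi_\alpha(y)$ be the probability over $\xi$ that $\alpha$ captures $(y,\xi)$, and let $\bar\chi_\alpha$ be its average over $E$. Assume $\bar\chi_\alpha>0$. Let $\phi(\cdot\mid y)$ be the density of $\hat g$ on $h+L$, given $y$. Complete the square and use \eqref{eq:const}. This shows that, for some constant $X>0$, the joint density $\nu(g')F_{g'}(y)$ is within a factor $2$ of
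\[
\frac X{\vol E}\,w(y)\,\phi(g'\mid y)\qquad(y\in E,\ g'\in\Omega).
\]
Integrating, we get
\begin{equation}\label{eq:three}
P_\alpha(y)\ge\frac{X\chi_\alpha(y)}{2Q^{C_4}\vol E},\qquad P_\alpha(E)\le2X,\qquad \nu(\cG)\ge\frac{X\bar\chi_\alpha}{2Q^{C_4}} .
\end{equation}

By Lemma~\ref{lem:piece}, $\nu(\frac{g'+g''}2)^2\ge\nu(g')\nu(g'')\exp(\frac9{40t}|g'-g''|^2)$. As in~\cite{Mau}, the Pr\'ekopa--Leindler inequality then gives
\[
\nu(\cG)\int\exp\Big(\frac9{40t}\operatorname{dist}(g',\cG)^2\Big)\nu(g')\,dg'\le1 .
\]
The definition of $\cG$ and Jensen's inequality yield
\[
P_\alpha(E)\ge Q^{-C_4}\int e^{-\operatorname{dist}(g',\cG)^2/(10t)}\nu(g')\,dg'\ge Q^{-C_4}\nu(\cG)^{4/9}\ge Q^{-C_4}\nu(\cG)^{1/2}.
\]
With \eqref{eq:three}, this gives $X\ge Q^{-3C_4}\bar\chi_\alpha/8$, and therefore
\begin{equation}\label{eq:one}
P_\alpha(y)\ge\frac{\chi_\alpha(y)\,\bar\chi_\alpha}{16\,Q^{4C_4}\vol E}\qquad(y\in E).
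\end{equation}

There are $N^8$ times in $\cT$. By Lemmas~\ref{lem:bal} and~\ref{lem:cap}, some retained piece captures $(y,\xi)$, except with probability $2N^{-20}$. Let $Q'=Q^{O(1)}$ be the number of retained pieces. Those with $\bar\chi_\alpha<N^{-20}/Q'$ account for probability at most $N^{-20}$. By Markov's inequality, the sum of $\chi_\alpha(y)$ over the other pieces is at least $1/2$ outside a fraction $6N^{-20}$ of $E$. Sum \eqref{eq:one} over these pieces and divide by $Q'$.
\end{proof}

\subsubsection*{Step 5: conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We finish with the usual truncation argument for importance sampling, as in~\cite{CD}. Put $v=\vol E_0$. By \eqref{eq:tail}, $\vol E\le N^9v$. So Lemma~\ref{lem:dom} gives a set $E_1\subseteq E_0$, of volume at least $(1-N^{-10})v$, on which $1/P\le Q^Cv$.

Assume for now that $P$ is sampled and evaluated exactly. For $Y\subseteq E_0$, let $\hat v(Y)$ be the sample average of $\mathbf 1_Y/P$. Its mean is $\vol(Y\cap\{P>0\})$, which is within $N^{-10}v$ of $\vol Y$. The variance of $\hat v(E_1)$ is at most $Q^{C-C_0}v^2$. Hence, for large $C_0$,
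\[
\EE\,|\hat v(E_0)/v-1|\le3N^{-10}.
\]
Markov's inequality gives the accuracy of the volume estimate. Given the sample, step 4 chooses a point of $Y$ with probability $\hat v(Y)/\hat v(E_0)$. This differs from $\hat v(Y)/v$ by at most $|\hat v(E_0)/v-1|$. The same bound holds for any output in the case that all weights vanish. So the chosen point is within $4N^{-10}$ of uniform on $E_0$ in total variation. By Lemma~\ref{lem:basic}(a), step 5 turns these outputs into a sample of $\pi$ and an estimate of $\rho$.

To sample from $P_\alpha$, draw $g$ from the log-concave density $\nu$, and then draw the independent coordinates of $F_g$. For $y\in E_0$, the value $P_\alpha(y)$ is a ratio of two integrals of log-concave functions over $\Omega$. Their logarithms are bounded by $N^{O(1)}$, and step 2 supplies an inscribed ball. So the result quoted from~\cite{LV06} applies. Take $\eps'$ equal to $\eps/100$ divided by the total number of calls. With probability $1-\eps/10$, every weight is then correct within a factor $1\pm\eps/10$, and the total error stays below $\eps$. The total cost is $Q^{O(1)}$.
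\end{proof}

\subsection{Lemma~\ref{lem:cubic}}

\begin{proof}
Let $W$ be the symmetric $d\times d$ matrix with entries $w_{uv}$ on the edges and zeros elsewhere. Its rows are $W_u$, and $\|W\|_F^2=2$ when $|w|=1$. The product of the signs of three edges has nonzero mean only if the edges form a triangle. Therefore $T(w)=\tr W^3$. This gives $|T(w)-T(w')|\le6\|W-W'\|_F\le9|w-w'|$.

The Motzkin--Straus theorem states that $\sum_{u\sim v}x_ux_v\le(1-1/\cl(H))(\sum_ux_u)^2$ for $x\ge0$, where the sum is over ordered adjacent pairs. With the Cauchy--Schwarz inequality, it gives
\[
T(w)^2=\Big(\sum_{u\sim v}W_{uv}\ip{W_u}{W_v}\Big)^2\le2\sum_{u\sim v}|W_u|^2|W_v|^2\le8\Big(1-\frac1{\cl(H)}\Big).
\]
If $w$ is constant and positive on the edges of a clique with $h$ vertices, and zero elsewhere, then $T(w)\ge0$ and $T(w)^2=8(h-2)^2/(h(h-1))\ge8(1-3/h)$.
\end{proof}

\subsection{Theorem~\ref{thm:hard}}\label{app:hard}

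\begin{proof}
Given a graph $H$ and an integer $1\le K\le d$, it is NP-hard to distinguish $\cl(H)\le K$ from $\cl(H)\ge6K$~\cite{FGLSS,AS98}. We may assume that $d$ is large, and $o(\cdot)$ refers to $d\to\infty$. Put
\[
\tau_0=\sqrt{8-8/K},\qquad \tau_1=\sqrt{8-4/K},\qquad \mathcal I(\tau)=\frac p2-\frac{p\zeta\tau}3,\qquad \Gamma=\frac{p\zeta}{6d}.
\]
By Lemma~\ref{lem:cubic}, $\max T\le\tau_0$ in the first case and $\max T\ge\tau_1$ in the second. Always $|T|\le3$ on the unit sphere. We have $\tau_1-\tau_0\ge1/(2d)$, so $\mathcal I(\tau_0)-\mathcal I(\tau_1)\ge\Gamma$. If $D$ is large enough, then $p\le2n^{\beta_1}$ and
\begin{equation}\label{eq:par}
\begin{gathered}
m\le n\le p^3,\qquad p\zeta^4\ge4,\qquad p/\kappa+\sqrt{p/n}=o(\zeta^2),\\
n^\beta+k\ln(3/\zeta)+kp\zeta^2=o(\Gamma).
\end{gathered}
\end{equation}

\emph{The instance has the stated form.} The matrix in \eqref{eq:market} has $k\le d^2\le n^\eta$ eigenvalues equal to $1+\kappa\le n^\theta$, and the others equal $1$. The minimizer $x^0$ is the barycenter, $q(x^0)=1/n$, and $2/n\le c<1/2$. So \eqref{eq:M} holds with $M=n$.

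For every $x\in\Delta$ there is a vertex $e_j$ with $\ip{\nabla q(x)}{e_j-x}\ge0$, and $q$ does not decrease along the segment from $x$ to $e_j$. On the edges of $\Delta$ we have $q\ge1/2>c$. Hence $\Delta\cap\{q\ge c\}$ is connected. So is $\cK$, which is its image under radial projection from $x^0$.

\emph{Reduction to the factor exposure.} Let $Y_1,\dots,Y_n$ be independent standard exponentials. Then $X=Y/\sum_iY_i$ is uniform in $\Delta$. With $U=B^TY/m$,
\[
\Big(\sum_iY_i\Big)^2q(X)=|Y|^2+\kappa m|U|^2 .
\]
Outside an event of probability $e^{-p}$,
\begin{equation}\label{eq:res}
\Big|\sum_iY_i-n\Big|\le C\sqrt{np},\qquad \big||Y|^2-2n\big|\le Cp^2 .
\end{equation}
The first bound is Bernstein's inequality. For the second, note that $\max_iY_i>2p$ has probability at most $ne^{-2p}$. For $\lambda=\pm1/(4p)$, the inequality $e^u\le1+u+u^2e^{|u|}$ gives $\EE[e^{\lambda(Y_i^2-2)};Y_i\le2p]\le1+C/p^2$. Chernoff's bound and $n\le p^3$ complete the argument.

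Under \eqref{eq:res}, for every $u\in[c-n^{-2},c]$,
\[
u\Big(\sum_iY_i\Big)^2-|Y|^2=\kappa p+O\big(p^2+\kappa p\sqrt{p/n}\big)=\kappa m\zeta^2\big(1+o(\zeta^2)\big).
\]
So \eqref{eq:res} gives the implications
\begin{equation}\label{eq:imp}
|U|\ge\zeta+\zeta^3\ \Rightarrow\ q(X)\ge c,\qquad\quad q(X)\ge c-n^{-2}\ \Rightarrow\ |U|\ge\zeta-\zeta^3 .
\end{equation}

\emph{The cost of one direction.} We claim that, uniformly for $|w|=1$ and $|s-\zeta|\le2\zeta^3$,
\begin{equation}\label{eq:ld}
\ln\Pr(\ip wU\ge s)=-\mathcal I(T(w))+o(\Gamma).
\end{equation}
We have $|\ip{b_i}w|\le\sqrt k$, and these numbers have mean $0$ and mean square $1$. So, for $0\le\lambda\le2\zeta$,
\[
\Lambda(\lambda):=\frac1m\ln\EE e^{\lambda m\ip wU}=-\frac1m\sum_i\ln(1-\lambda\ip{b_i}w)=\frac{\lambda^2}2+\frac{\lambda^3}3T(w)+O(k\zeta^4).
\]
In the same range, $\Lambda'(\lambda)=\lambda+O(\zeta^2)$ and $\Lambda''(\lambda)\le2$. If $|s'-\zeta|\le3\zeta^3$, the solution of $\Lambda'(\lambda)=s'$ is $\lambda=s'+O(\zeta^2)$, and
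\[
m\big(\lambda s'-\Lambda(\lambda)\big)=m\Big(\frac{s'^2-(s'-\lambda)^2}2-\frac{\lambda^3}3T(w)+O(k\zeta^4)\Big)=\mathcal I(T(w))+O(kp\zeta^2).
\]
Chernoff's bound with $s'=s$ gives the upper bound in \eqref{eq:ld}. For the lower bound, take $s'=s+2/\sqrt m\le s+\zeta^3$, and tilt the law by $e^{\lambda m\ip wU}$. Under the tilted law, $\ip wU$ has mean $s'$ and variance at most $2/m$. So it lies in $[s,s'+2/\sqrt m]$ with probability at least $1/2$. Undoing the tilt gives the lower bound, with a further error $2\lambda\sqrt m=O(\sqrt p)=o(\Gamma)$.

\emph{Upper bound on the surface measure.} For $0\le\tau\le3$, let $\mathcal B_\tau$ be the set of $x\in\Delta$ such that $|B^Tx|<1/n$ or $T(B^Tx/|B^Tx|)\le\tau$. Since $B^Tx^0=0$, this set is star-shaped about $x^0$. Lemma~\ref{lem:basic}(a) with $\delta=n^{-2}$ gives
\[
\sigma(\cK\cap\mathcal B_\tau)\le n^3\Pr\big(q(X)\ge c-n^{-2},\ X\in\mathcal B_\tau\big).
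\]
Suppose that the last event and \eqref{eq:res} both hold. By \eqref{eq:imp}, $|U|\ge\zeta-\zeta^3$. In particular $|B^TX|\ge1/n$, so $T(U/|U|)\le\tau$. The set $\{w:|w|=1,\ T(w)\le\tau\}$ contains a $\zeta$-net of itself with at most $(3/\zeta)^k$ points. Some point of this net satisfies $\ip wU\ge(1-\zeta^2/2)|U|\ge\zeta-2\zeta^3$. By \eqref{eq:par} and \eqref{eq:ld},
\begin{equation}\label{eq:up}
\sigma(\cK\cap\mathcal B_\tau)\le\exp\big(-\mathcal I(\tau)+o(\Gamma)\big).
\end{equation}
The same union bound with $\tau=3$ shows that $V(c)\le1/2$.

\emph{Part (a).} If $\cl(H)\le K$, then $\mathcal B_{\tau_0}=\Delta$, so $\ln\rho\le-\mathcal I(\tau_0)+o(\Gamma)$. If $\cl(H)\ge6K$, apply \eqref{eq:ld} to a maximizer of $T$, with $s=\zeta+\zeta^3$. Together with \eqref{eq:imp} and Lemma~\ref{lem:basic}(b), this gives
\begin{equation}\label{eq:low}
\rho\ge\frac{V(c)}{2n}\ge\exp\big(-\mathcal I(\tau_1)-o(\Gamma)\big).
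\end{equation}
The two bounds on $\ln\rho$ differ by at least $(1-o(1))\Gamma$, and $n^\beta=o(\Gamma)$. So an approximation within a factor $\exp(n^\beta)$ distinguishes the two cases.

\emph{Part (b).} Run the sampler, and accept if its output $x$ satisfies $B^Tx\ne0$ and $T(B^Tx/|B^Tx|)>\tau_0$. After squaring, this test uses rational arithmetic only. If $\cl(H)\le K$, it never accepts. Suppose that $\cl(H)\ge6K$, and put $\tau=(\tau_0+\tau_1)/2$. By \eqref{eq:up} and \eqref{eq:low}, $\pi(\mathcal B_\tau)\le e^{-\Gamma/2+o(\Gamma)}$. Moving a point outside $\mathcal B_\tau$ by $n^{-4}$ changes the direction of $B^Tx$ by at most $2\sqrt m\,n^{-3}$. So it changes the value of $T$ by $O(n^{-2})=o(\tau-\tau_0)$. The test therefore accepts with probability at least $1/2-o(1)$, and $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\end{document}
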